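# Kernel Estimation of the Noise Density in CHARN Models without Stationarity: Simultaneous Bands and a Worst-Case Entropy Threshold for Asymptotic Normality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the kernel estimator, with bandwidth $a_n$, of the noise density in a $k$-dimensional CHARN model. The noise has four moments and a density with two bounded continuous derivatives. The residuals are computed sequentially from a dictionary of candidate mean and volatility functions. Stationarity, ergodicity and identifiability are replaced by a condition on one number $R_n$, the entropy of the dictionary plus its cumulative squared approximation error. For bounded dictionaries, the estimator has the same normal limit as if the noise were observed whenever $R_n=o(\sqrt{n/a_n^k})$. In the worst case over dictionaries, no estimator can improve on this condition. With an extra factor $\sqrt{\log n}$ and polynomial bandwidths, we obtain asymptotically exact simultaneous bands on compact sets where the density is positive. Centring at the density itself requires undersmoothing. Applications include parametric models with unit roots or unidentified parameters, and Hölder models with polynomial growth and a logarithmic moment.

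**Keywords:** CHARN model; kernel estimation; sequential residuals; confidence band; metric entropy

## 1. Introduction

Conditional heteroscedastic autoregressive nonlinear (CHARN) models describe multivariate series whose level and volatility both depend on the past [1,2]. They have the form

$$X_t=T(Y_t)+V(Y_t)\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $X_t\in\mathbb R^k$, the matrix $V(y)$ is symmetric positive definite, and the $\varepsilon_t$ are standardized i.i.d. vectors with density $f$. Usually $Y_t=(X_{t-1}^\top,\dots,X_{t-p}^\top)^\top$. Here $Y_t$ may be any observed variable that is known at time $t-1$.

A fitted model is often validated by checking whether a postulated density lies inside a confidence band for $f$. With observable noise, the band would be built on

$$f_n(x)=\frac1{na_n^k}\sum_{t=1}^nK\Big(\frac{x-\varepsilon_t}{a_n}\Big). \tag{2}$$

Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen [1] study (2) with residuals in place of the noise. Their main result is pointwise asymptotic normality in stationary, ergodic, identifiable and smooth parametric models with a $\sqrt n$-consistent estimator. They leave asymptotic normality in nonparametric models untreated.

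We determine how large a bounded model can be for this conclusion to be guaranteed, and we make the conclusion simultaneous in $x$. To do so, we assume four moments and compute each residual from a fit that uses only the past.

Section 2 reviews earlier work and compares sequential residuals with an i.i.d. sample. Section 3 constructs the fits and treats parametric models, which may be unbounded, under a continuity condition in the parameter. Section 4 contains the main results, for bounded dictionaries: a sufficient entropy condition (Proposition 6) and its worst-case necessity (Proposition 7). Examples are given in Section 5, and Section 6 concludes. Appendix A states the external results that we use.

## 2. On Kernel Density Estimation from Residuals

### 2.1. Earlier Work

For parametric autoregressions, rates and limit laws of residual kernel estimators are given in [3–5]. Ref. [6] covers a first-order linear model with a unit root.

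In nonparametric regression with one covariate, Ref. [7] attains the integrated risk of an oracle who observes the errors. Ref. [8] treats i.i.d. homoscedastic regression with $d$ covariates, six moments and a twice differentiable regression function. It proves asymptotic normality, and reaches the rate $n^{-2/5}$ for $d\le2$.

The closest work for time series is that of Hilgert and Portier [9]. They use sequential residuals and martingale arguments in homoscedastic functional autoregressions, and their bounds involve the average prediction error. In Section 4, only the average *squared* error contributes to the bias, and the volatility is an unknown matrix function. Ref. [10] studies the residual distribution function in scalar nonparametric CHARN models. For linear functionals of an i.i.d. regression, Ref. [11] shows that the squared stochastic error of the nuisance class is the optimal remainder.

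### 2.2. Assumptions and Target Properties

Write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_D$ for the supremum norm on $D$, and $a=a_n$. Fix a compact set $D\subset\mathbb R^k$, with closed unit neighbourhood $D^+$, and a constant $\kappa$. Let $(\mathcal F_t)$ be a filtration for which $Y_t$ is $\mathcal F_{t-1}$-measurable, and let $\mathbb E_{t-1}$ be the expectation given $\mathcal F_{t-1}$.

**(A1)** $\varepsilon_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with mean $0$, covariance $I$ and $\mathbb E|\varepsilon_t|^4\le\kappa$. Its density $f$ is $C^2$, its partial derivatives of orders $0,1,2$ are bounded by $\kappa$, and $f\ge1/\kappa$ on $D$.

**(A2)** $K$ is Lipschitz, vanishes outside the unit ball and has integral $1$. Moreover, $a\to0$ and $na^k\to\infty$.

**(A3)** For some $\gamma>0$, $n^{\gamma-1}\le a^k\le n^{-\gamma}$.

Assumption (A3) is needed only for bands. Constants $C$ depend only on $k,\kappa,K,D$. The model, including $f$, may change with $n$. All limits are therefore uniform over models that satisfy the assumptions with common bounds.

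Put $\bar f=\mathbb Ef_n$ and $\sigma_n^2=(na^k)^{-1}\int K^2$. Let $\mathbb G_n$ be the continuous centred Gaussian field with covariance

$$\int K(z)K\big(z+(y-x)/a\big)\,dz\Big/\int K^2 .$$

Let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $\|\mathbb G_n\|_D$, which involves no unknown quantity. For an estimator $\hat f_n$, we consider two properties.

**(N)** For distinct $x_1,\dots,x_m\in D$,
$$\Big(\frac{\hat f_n(x_i)-\bar f(x_i)}{\sigma_n\sqrt{f(x_i)}}\Big)_{i\le m}\Longrightarrow\mathcal N(0,I_m).$$

**(S)** For every $\alpha\in(0,1)$,
$$\mathbb P\Big(|\hat f_n(x)-\bar f(x)|\le c_n(\alpha)\,\sigma_n\sqrt{\hat f_n(x)^+}\ \text{ for all }x\in D\Big)\to1-\alpha .$$

**Remark 1.** If $K$ is even, then $\|\bar f-f\|_D\le Ca^2$. In that case $\bar f$ may be replaced by $f$ in (N) when $na^{k+4}\to0$, and in (S) when $na^{k+4}\log n\to0$. With this replacement, (N) is the conclusion of Propositions 4 and 5 of [1]. Undersmoothing is not stated there, but it is needed in general, even for (2).

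### 2.3. Comparison with an Independent Sample

Let $\hat\varepsilon_t$ be $\mathcal F_t$-measurable with conditional density $g_t$ given $\mathcal F_{t-1}$. Let $\hat f_n$ be (2) computed from the $\hat\varepsilon_t$.

**Proposition 1.** *Assume (A1) and (A2), and suppose that*
$$\frac1n\sum_t\|g_t-f\|_{D^+}=O_P(u_n),\qquad\Big\|\frac1n\sum_t(g_t-f)\Big\|_{D^+}=O_P(v_n).$$
*On an enlarged probability space there is a random function $f_n^*$ with the law of $f_n$ such that*
$$\|\hat f_n-f_n^*\|_D=O_P\big(v_n+\sigma_n\sqrt{u_n\log n}+\sigma_n^2\log n\big).$$
*At a fixed point of $D$, the bound holds with $\log n$ replaced by $1$.*

**Proof.** We use the maximal coupling. With independent auxiliary randomness, set $\xi_t=\hat\varepsilon_t$ with probability $\min\{1,f(\hat\varepsilon_t)/g_t(\hat\varepsilon_t)\}$. Otherwise, draw $\xi_t$ from the density proportional to $(f-g_t)^+$. Add the randomness used up to time $t$ to $\mathcal F_t$.

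Given $\mathcal F_{t-1}$, the density of $\xi_t$ is $\min(f,g_t)+(f-g_t)^+=f$. So the $\xi_t$ are i.i.d., and we let $f_n^*$ be their kernel estimator.

Put $K_x(z)=K((x-z)/a)$ and $\Delta_t(x)=K_x(\hat\varepsilon_t)-K_x(\xi_t)$. On the event that $\xi_t$ is redrawn, $\hat\varepsilon_t$ and $\xi_t$ have conditional subdensities $(g_t-f)^+$ and $(f-g_t)^+$. Hence, for $x\in D$,
$$\mathbb E_{t-1}\Delta_t(x)^2\le2\int K_x^2\,|g_t-f|\le Ca^k\|g_t-f\|_{D^+},$$
$$\Big|\sum_t\mathbb E_{t-1}\Delta_t(x)\Big|\le Ca^k\Big\|\sum_t(g_t-f)\Big\|_{D^+}.$$

Apply Theorem A1 to the bounded differences $\Delta_t(x)-\mathbb E_{t-1}\Delta_t(x)$, on the event $\{\sum_t\|g_t-f\|_{D^+}\le Lnu_n\}$ with $L$ large. Dividing by $na^k$ gives the pointwise bound.

A union bound gives the stated bound on an $n^{-4}$-net $D_n\subset D$ with $O(n^{4k})$ points. Both estimators have Lipschitz constant at most $Ca^{-k-1}\le Cn^2$, so it extends to $D$. □

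The next result follows the approach of [13] to bands of Bickel–Rosenblatt type [12].

**Proposition 2.** *Assume (A1) and (A2). Let $\hat f_n$ be any estimator, and let $f_n^*$ have the law of $f_n$.*

*(i) If $\hat f_n(x)-f_n^*(x)=o_P(\sigma_n)$ for each $x\in D$, then (N) holds.*

*(ii) If (A3) holds and $\|\hat f_n-f_n^*\|_D=o_P(\sigma_n/\sqrt{\log n})$, then (S) holds.*

**Proof.** The field $Z_n=(f_n^*-\bar f)/(\sigma_n\sqrt f)$ is distributed as $n^{-1/2}$ times a sum of $n$ centred i.i.d. fields bounded by $Ca^{-k/2}$. Its covariance is
$$\frac{\int K(z)K(z+(y-x)/a)f(x-az)\,dz-a^k\bar f(x)\bar f(y)}{\sqrt{f(x)f(y)}\int K^2}.$$
The integral in the numerator vanishes unless $|x-y|\le2a$. So this covariance differs from that of $\mathbb G_n$ by $O(a)$, uniformly on $D^2$. Lindeberg's theorem gives (i).

Under (A3), parts (a) and (b) of Theorem A2 yield
$$\sup_z\big|\mathbb P(\|Z_n\|_{D_n}\le z)-\mathbb P(\|\mathbb G_n\|_{D_n}\le z)\big|\to0 .$$
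On $D$, the field $Z_n$ has Lipschitz constant $O(n^{5/2})$, and $\mathbb E(\mathbb G_n(x)-\mathbb G_n(y))^2\le Cn^2|x-y|^2$. With Theorem A3, it follows that replacing $D_n$ by $D$ changes both suprema by $o_P(1/n)$.

In particular, $\|Z_n\|_D=O_P(\sqrt{\log n})$, so that $\|\hat f_n/f-1\|_D=O_P(\sigma_n\sqrt{\log n}+a)$. Thus $\hat f_n>0$ on $D$ with probability tending to one, and
$$\Big\|\frac{\hat f_n-\bar f}{\sigma_n\hat f_n^{1/2}}\Big\|_D=\|Z_n\|_{D_n}+o_P\big((\log n)^{-1/2}\big).$$
By Theorem A2(c), the distribution functions of the left side and of $\|\mathbb G_n\|_D$ are both uniformly within $o(1)$ of that of $\|\mathbb G_n\|_{D_n}$. The latter is continuous, and (ii) follows. □

## 3. The Case of Semi-Parametric Models

### 3.1. Sequential Estimation of the Mean and the Volatility

The construction in this subsection is general and will also serve in Section 4.

For a vector $m$ and a positive definite symmetric matrix $S$, represent the affine map $z\mapsto m+Sz$ by $\Xi(m,S)=\begin{pmatrix}S&m\\0&1\end{pmatrix}$. The *error* at time $t$ of an $\mathcal F_{t-1}$-measurable candidate $(m,S)$ is
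$$\delta=\Xi(m,S)^{-1}\,\Xi(T(Y_t),V(Y_t))-I=\begin{pmatrix}A&b\\0&0\end{pmatrix},$$
where $A=S^{-1}V(Y_t)-I$ and $b=S^{-1}(T(Y_t)-m)$. We write $\delta=(A,b)$ and $\langle\delta\rangle=\min(1,|\delta|)$. The eigenvalues of $I+A$ are positive, since this matrix is similar to $S^{-1/2}V(Y_t)S^{-1/2}$.

The residual $S^{-1}(X_t-m)=(I+A)\varepsilon_t+b$ has conditional density
$$f_\delta(x)=|\det(I+A)|^{-1}f\big((I+A)^{-1}(x-b)\big).$$
Let $\dot f[\delta](x)=-f(x)\operatorname{tr}A-(Ax+b)^\top\nabla f(x)$, which is linear in $\delta$. By (A1) and Taylor's formula,

$$\|\dot f[\delta]\|_{D^+}\le C|\delta|,\qquad\text{and}\qquad\|f_\delta-f-\dot f[\delta]\|_{D^+}\le C|\delta|^2\ \text{ if }|\delta|\le\tfrac12 . \tag{3}$$

A *dictionary* is a finite or countable family of candidate pairs $(T_j,V_j)$, with weights $\pi_j>0$ of sum $1$. Let $\delta_{t,j}$ be the error of $(T_j(Y_t),V_j(Y_t))$. Define

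$$R_n=1+\inf_j\Big\{\log\frac1{\pi_j}+\sum_{t=1}^n\mathbb E\langle\delta_{t,j}\rangle^2\Big\}. \tag{4}$$

This is a version of the index of resolvability of [14]. If the dictionary has $N$ equally weighted elements and contains $(T,V)$, then $R_n=1+\log N$.

Let $\varphi_{t,j}$ be the Gaussian density with mean $T_j(Y_t)$ and covariance $V_j(Y_t)^2$. Let $[u]$ be the projection of $u$ on $[-\frac12,\frac12]$. For $\eta>0$, set $w_{1,i}=\pi_i$ and

$$w_{t+1,i}=w_{t,i}\Big(1+\sum_jw_{t,j}\Big[\eta\log\frac{\varphi_{t,i}(X_t)}{\varphi_{t,j}(X_t)}\Big]\Big). \tag{5}$$

The brackets are antisymmetric in $(i,j)$, so $w_{t+1}$ is again a probability vector. Bounded antisymmetric comparisons are borrowed from $\rho$-estimation [15], and the product form of the update from [16].

Put $d(\Xi,\Xi')=\langle\Xi^{-1}\Xi'-I\rangle$, and let $d_t(i,j)$ be its value at the candidates $i$ and $j$ at time $t$. Let $J_t$ be the first index $i$ such that
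$$\sum_jw_{t,j}d_t(i,j)^2\le\sum_{l,j}w_{t,l}w_{t,j}d_t(l,j)^2 .$$
Our fit is $(\hat T_t,\hat V_t)=(T_{J_t}(Y_t),V_{J_t}(Y_t))$. It is $\mathcal F_{t-1}$-measurable, and we denote its error by $\delta_t$.

**Proposition 3.** *Assume (A1). There is $\eta_0=\eta_0(k,\kappa)\in(0,1]$ such that, for every dictionary and every $\eta\le\eta_0$,*
$$\sum_{t=1}^n\mathbb E\langle\delta_t\rangle^2\le CR_n/\eta .$$

**Proof.** Let $\varepsilon$ have density $f$, and let $\varphi$ be the standard Gaussian density. For an error $\delta=(A,b)$, put $G=I+A$, $\varphi_\delta(z)=\det G\;\varphi(Gz+b)$ and
$$\ell_\delta(z)=\log\frac{\varphi(z)}{\varphi_\delta(z)}=\frac{|Gz+b|^2-|z|^2}2-\log\det G .$$

*Step 1: three properties of $\ell_\delta$.* The eigenvalues of $G$ are positive, so $\log\det G\le\operatorname{tr}A$. Hence
$$\mathbb E\ell_\delta(\varepsilon)=\tfrac12|\delta|^2+\operatorname{tr}A-\log\det G\ge\tfrac12|\delta|^2 .$$
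This expectation is at most $C|\delta|^2$ if $|\delta|\le\frac12$. On the set $\mathcal K_\beta=\{|\delta|\le\beta,\ \det G\ge1/\beta\}$, the ratio $|\ell_\delta(z)|/(|\delta|(1+|z|^2))$ is bounded. So $\mathbb E\ell_\delta(\varepsilon)^2\le C_\beta|\delta|^2$ there.

Secondly, $\ell_\delta^-\le\varphi_\delta+|\log\varphi|$ and $\mathbb E\varphi_\delta(\varepsilon)\le\kappa$. So $\mathbb E\ell_\delta(\varepsilon)^-\le C$ for every $\delta$.

Thirdly, for each $M>0$ there is $\beta=\beta(M,k,\kappa)$ such that

$$\mathbb P(\ell_\delta(\varepsilon)\le M)\le\tfrac14\quad\text{for all }\delta\notin\mathcal K_\beta . \tag{6}$$

Indeed, $\mathbb P(|\varepsilon|^2>8k)\le\frac18$. Let $E=\{z:|z|^2\le8k,\ \ell_\delta(z)\le M\}$, and let $s_1$ be the largest singular value of $G$. On $E$,
$$|Gz+b|^2\le2M+8k+2\log\det G\le2M+8k+2k\log s_1 .$$
For large $s_1$, the bounded set $E$ therefore lies in a slab of width $O(\sqrt{\log s_1}/s_1)$. Since $f\le\kappa$, we get $\mathbb P(\varepsilon\in E)\le\frac18$ once $s_1$ exceeds a constant. If $s_1$ is below this constant and $E$ is not empty, the same display bounds $|b|$ from above and $\det G$ from below. Then $\delta\in\mathcal K_\beta$ for $\beta$ large enough. This proves (6).

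*Step 2: comparison of two candidates.* Let $\psi(u)=\log(1+[u])$ and $W=\ell_{\delta'}(\varepsilon)-\ell_\delta(\varepsilon)$. We claim that, for $\eta\le\eta_0$,

$$\mathbb E\psi(\eta W)\ge\tfrac\eta4\langle\delta'\rangle^2-C\langle\delta\rangle^2 . \tag{7}$$

If $|\delta|>\frac12$, this follows from $\psi\ge-\log2$. Suppose now that $|\delta|\le\frac12$.

By Step 1, $\mathbb E\ell_{\delta'}(\varepsilon)^-+\mathbb E|\ell_\delta(\varepsilon)|\le C_1$ for a constant $C_1$. Put $M_1=8C_1+4$, and choose $\beta$ in (6) for $M=M_1+4C_1$. We use two inequalities valid for all real $u$:
$$\psi(u)\ge u-u^2,\qquad\psi(u)\ge\tfrac12\min(u^+,\tfrac12)-2u^- .$$

If $\delta'\in\mathcal K_\beta$, the first one gives
$$\mathbb E\psi(\eta W)\ge\tfrac\eta2|\delta'|^2-2\eta^2C_\beta|\delta'|^2-C|\delta|^2 .$$
This implies (7) when $\eta\le1/(8C_\beta)$.

If $\delta'\notin\mathcal K_\beta$, then (6) and Markov's inequality give $\mathbb P(W\ge M_1)\ge\frac12$. Also $\mathbb EW^-\le C_1$. For $\eta\le1/(2M_1)$, the second inequality gives $\mathbb E\psi(\eta W)\ge\eta M_1/4-2\eta C_1=\eta$. So (7) holds in all cases.

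*Step 3: summation over time.* The logarithm in (5) equals $\ell_{\delta_{t,j}}(\varepsilon_t)-\ell_{\delta_{t,i}}(\varepsilon_t)$. Put $S_t=\sum_jw_{t,j}\langle\delta_{t,j}\rangle^2$. By concavity of the logarithm and (7),
$$\mathbb E_{t-1}\log\frac{w_{t+1,i}}{w_{t,i}}\ge\tfrac\eta4S_t-C\langle\delta_{t,i}\rangle^2 .$$
Sum over $t$, use $w_{n+1,i}\le1$, and minimize over $i$. This gives $\sum_t\mathbb ES_t\le CR_n/\eta$.

*Step 4: the selected candidate.* The Neumann series and submultiplicativity of the norm give
$$d(\Xi',\Xi)\le2d(\Xi,\Xi'),\qquad d(\Xi,\Xi'')\le2d(\Xi,\Xi')+2d(\Xi',\Xi'').$$
Thus $d_t(l,j)^2\le8\langle\delta_{t,l}\rangle^2+32\langle\delta_{t,j}\rangle^2$. The double sum in the definition of $J_t$ is therefore at most $40S_t$, and
$$\langle\delta_t\rangle^2\le8\sum_jw_{t,j}\big(d_t(J_t,j)^2+\langle\delta_{t,j}\rangle^2\big)\le328\,S_t .\qquad\square$$

From now on, $\eta=\eta_0$. If $\kappa$ is unknown, one may let $\eta\to0$ arbitrarily slowly and replace $R_n$ by $R_n/\eta$.

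### 3.2. Asymptotic Normality and Confidence Bands

Let $T=M(\theta_0;\cdot)$ and $V=\Sigma(\theta_0;\cdot)$, where $M$ and $\Sigma$ are known and $\theta_0$ belongs to a set $\Theta\subset\mathbb R^q$. Let $\delta_t(\theta)$ be the error of $(M(\theta;Y_t),\Sigma(\theta;Y_t))$. Fix a point $\theta_*\in\Theta$.

**(A4)** For some $c\ge1$ and all large $n$, we have $|\theta_0-\theta_*|\le n^c$ and
$$\mathbb E\langle\delta_t(\theta)\rangle^2\le n^c|\theta-\theta_0|^{1/c}\qquad\text{for }t\le n,\ \theta\in\Theta,\ |\theta-\theta_0|\le1/c .$$

For each $l\ge1$, take a $2^{-l}$-net of $\{\theta\in\Theta:|\theta-\theta_*|\le2^l\}$ with at most $(3\cdot4^l)^q$ points. Share the weight $2^{-l}$ equally among them. These nets form the dictionary. Choosing $l=\lceil c(c+1)\log_2n\rceil$ in (4) shows that (A4) implies

$$R_n=O(q\log n). \tag{8}$$

Let $\tilde f_n$ be (2) computed from the residuals $\tilde\varepsilon_t=\hat V_t^{-1}(X_t-\hat T_t)$.

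**Proposition 4.** *Assume (A1), (A2) and (A4), with $q$ fixed. If $a^k\log n\to0$ and $na^k/\log^2n\to\infty$, then $\tilde f_n$ satisfies (N). Under (A3), it also satisfies (S).*

**Proof.** Replace $\tilde\varepsilon_t$ by $\varepsilon_t$ whenever $|\delta_t|>\frac12$, which is an $\mathcal F_{t-1}$-measurable event. By Proposition 3, this happens $O_P(R_n)$ times. So the estimator changes uniformly by $O_P(R_n\sigma_n^2)$.

By (3), the modified residuals satisfy $\|g_t-f\|_{D^+}\le C\langle\delta_t\rangle$. By the Cauchy–Schwarz inequality, Proposition 1 applies with $u_n=v_n=\sqrt{R_n/n}$. The result follows from (8) and Proposition 2. □

## 4. The Case of Nonparametric Models

The preceding proof leaves a bias of order $\sqrt{R_n/n}$. We now reduce it to $R_n/n+n^{-1/2}$ for dictionaries that are *bounded* in the following sense.

**(A5)** For some $B\ge1$, almost surely, $|I+\delta_{t,j}|\le B$ and $|(I+\delta_{t,j})^{-1}|\le B$ for all $t\le n$ and all $j$.

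This holds if $T,V,V^{-1}$ and all the $T_j,V_j,V_j^{-1}$ are uniformly bounded. We write $C_B$ for constants of the form $CB^C$.

### 4.1. Recalibration of the Residuals

By (3), the first-order bias depends on the errors only through their sum. We make this sum small by a running affine correction. The purpose is that of an orthogonal score [17]. The telescoping argument is the one used in adaptive conformal inference [18] and in gradient equilibrium [19].

When $k\ge2$, the second moments of a residual reveal only $A+A^\top$ to first order, and $A$ need not be symmetric. We recover the missing part from the symmetry of $\hat V_tA=V(Y_t)-\hat V_t$.

In an orthonormal eigenbasis of $\hat V_t$, with eigenvalues $\lambda_i$, define
$$(\Lambda_tS)_{ij}=\frac{\lambda_j}{\lambda_i+\lambda_j}S_{ij}\qquad\text{for symmetric }S .$$
Then $\Lambda_tS$ is the unique matrix $A$ such that $A+A^\top=S$ and $\hat V_tA$ is symmetric. Moreover, $|\Lambda_tS|\le|S|$.

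With pairs identified with block matrices as in Section 3.1, set
$$U_t=\big(\Lambda_t(\tilde\varepsilon_t\tilde\varepsilon_t^\top-I),\ \tilde\varepsilon_t\big),\qquad Q_1=0,\qquad Q_{t+1}=Q_t+n^{-1/2}(U_t-Q_t).$$
Let $Q_t'=Q_t\mathbf 1\{|Q_t|\le\frac12\}=(A_t',b_t')$, and define
$$\hat\varepsilon_t=\tilde\varepsilon_t-A_t'\tilde\varepsilon_t-b_t' .$$
These residuals depend on neither $K$ nor $a$. The vector $\hat\varepsilon_t$ is the image of $\varepsilon_t$ under the $\mathcal F_{t-1}$-measurable affine map
$$I+\hat\delta_t=(I-Q_t')(I+\delta_t).$$

**Proposition 5.** *Under (A1) and (A5),*
$$\sum_{t=1}^n\mathbb E|\hat\delta_t|^2+\mathbb E\Big|\sum_{t=1}^n\hat\delta_t\Big|\le C_B(R_n+\sqrt n).$$

**Proof.** Proposition 3 and (A5) give $\sum_t\mathbb E|\delta_t|^2\le C_BR_n$. Write $\delta_t=(A,b)$ and $\mu_t=\mathbb E_{t-1}U_t$. We have
$$\mathbb E_{t-1}\tilde\varepsilon_t=b,\qquad\mathbb E_{t-1}\tilde\varepsilon_t\tilde\varepsilon_t^\top-I=A+A^\top+AA^\top+bb^\top,\qquad\Lambda_t(A+A^\top)=A .$$
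Together with (A1) and (A5), this yields

$$|\mu_t-\delta_t|\le|\delta_t|^2,\qquad|\mu_t|\le C_B|\delta_t|,\qquad\mathbb E_{t-1}|U_t|^2\le C_B . \tag{9}$$

With $h=n^{-1/2}$, we have $Q_t=\sum_{s<t}h(1-h)^{t-1-s}U_s$. These weights sum to at most $1$, both over $s$ and over $t$. In particular, $\mathbb E|Q_{n+1}|\le C_B$.

Split $U_s$ into $\mu_s$ and the martingale difference $U_s-\mu_s$. Jensen's inequality for the first part and orthogonality for the second give

$$\sum_t\mathbb E|Q_t|^2\le2\sum_s\mathbb E|\mu_s|^2+C_Bnh\le C_B(R_n+\sqrt n). \tag{10}$$

Since $\hat\delta_t=\delta_t-Q_t'-Q_t'\delta_t$, we have $|\hat\delta_t|\le\frac32|\delta_t|+|Q_t|$. This bounds the sum of squares.

The recursion telescopes to $\sum_t(U_t-Q_t)=\sqrt n\,Q_{n+1}$. Therefore
$$\sum_t\hat\delta_t=\sum_t(\delta_t-\mu_t)+\sum_t(\mu_t-U_t)+\sqrt n\,Q_{n+1}+\sum_t(Q_t-Q_t')-\sum_tQ_t'\delta_t .$$
By (9), the first term has expected norm at most $C_BR_n$. The second and third have expected norm at most $C_B\sqrt n$. For the last two, use $|Q_t-Q_t'|\le2|Q_t|^2$, $|Q_t'\delta_t|\le|Q_t|^2+|\delta_t|^2$ and (10). □

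### 4.2. Asymptotic Normality and Confidence Bands

Let $\hat f_n$ be (2) computed from the recalibrated residuals, and put $r_n=R_n/n+n^{-1/2}$.

**Proposition 6.** *Assume (A1), (A2) and (A5), where $B$ may depend on $n$. There is a random function $f_n^*$ with the law of $f_n$ such that*

$$\|\hat f_n-f_n^*\|_D=O_P\Big(C_B\big\{r_n+r_n^{1/4}\sigma_n\sqrt{\log n}+\sigma_n^2\log n\big\}\Big). \tag{11}$$

*At a fixed point of $D$, the bound holds with $\log n$ replaced by $1$. For fixed $B$, the following hold.*

*(i) If $R_n=o\big(\sqrt{n/a^k}\big)$, then $\hat f_n$ satisfies (N).*

*(ii) If (A3) holds and $R_n\sqrt{\log n}=o\big(\sqrt{n/a^k}\big)$, then $\hat f_n$ satisfies (S).*

**Proof.** The conditional density $g_t=f_{\hat\delta_t}$ is bounded by $\kappa(2B)^k$. Consequently, (3) extends to the case $|\hat\delta_t|>\frac12$ in the form
$$\|g_t-f-\dot f[\hat\delta_t]\|_{D^+}\le C_B|\hat\delta_t|^2,\qquad\|g_t-f\|_{D^+}\le C_B|\hat\delta_t| .$$
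By linearity of $\dot f$,
$$\Big\|\sum_t(g_t-f)\Big\|_{D^+}\le C\Big|\sum_t\hat\delta_t\Big|+C_B\sum_t|\hat\delta_t|^2 .$$
Proposition 5 shows that Proposition 1 applies with $v_n=C_Br_n$ and $u_n=C_B\sqrt{r_n}$. This gives (11) and its pointwise version.

In case (i), $r_n=o(\sigma_n)$. In case (ii), $r_n\sqrt{\log n}=o(\sigma_n)$ and $\sigma_n=O(n^{-\gamma/2})$. Proposition 2 completes the proof. □

**Remark 2.** The proof uses only two facts about the fits: their errors satisfy the bounds in (A5), and $\sum_t\mathbb E\langle\delta_t\rangle^2\le CR_n$. Any sequential estimator with these properties may replace (5).

### 4.3. Necessity of the Entropy Condition

**Proposition 7.** *Assume (A2) and $0\in D$. Let $\kappa$ and $B$ be fixed and large enough in terms of $k$ and $D$. Let $H_n\to\infty$ with $H_n\le n$. The following are equivalent.*

*(a) For every sequence of dictionaries with at most $e^{H_n}$ elements, some estimator satisfies (N) along every sequence of models that obey (A1) and (A5) and have $(T,V)$ in the dictionary.*

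*(b) $H_n=o\big(\sqrt{n/a^k}\big)$.*

*Condition (b) remains necessary if (a) is restricted to stationary, uniformly ergodic models with $Y_t=X_{t-1}$. It also remains necessary if (N) is centred at $f$.*

**Proof.** That (b) implies (a) is Proposition 6(i) with equal weights. For the converse, we hide a rough mean function in the noise, as is done for variance estimation in [20]. We then thin the resulting family by Wyner's soft covering argument [21].

*Step 1: the models.* Let $\rho=H_n/(100n)$ and $\mathbf e=(1,0,\dots,0)^\top$. Let $\zeta$ equal $\pm1$ with probability $\rho/2$ each, and $0$ otherwise. Let $Z$ be an independent standard Gaussian vector.

In *model $*$*, we take $T=0$ and $V=S=\operatorname{diag}(\sqrt{1+\rho},1,\dots,1)$. The noise is distributed as $S^{-1}(Z+\zeta\mathbf e)$, with density
$$g(z)=\sqrt{1+\rho}\;\mathbb E\varphi(Sz-\zeta\mathbf e).$$
The observations are then i.i.d. copies of $Z+\zeta\mathbf e$. Since $\rho\le1/100$,

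$$\frac{g(0)}{\varphi(0)}=\sqrt{1+\rho}\,\big(1-(1-e^{-1/2})\rho\big)\ge1+0.08\rho,\qquad\sup|\nabla(g-\varphi)|\le C\rho . \tag{12}$$

Cut $\mathbb R^k$ into the slabs $\{i\le n^3y_1<i+1\}$, $i\in\mathbb Z$. For $\omega\in\{-1,0,1\}^{\mathbb Z}$, *model $\omega$* has $T(y)=\omega_i\mathbf e$ on slab $i$, $V=I$, $f=\varphi$ and $Y_t=X_{t-1}$. All these models satisfy (A1) and (A5).

The transition density of model $\omega$ is at least $\min_{|u|\le1}\varphi(x-u)$, which has mass $c_0>0$. By Doeblin's argument, the chain is within $(1-c_0)^n$ of stationarity in total variation after $n$ steps.

Start the chain at $X_{-n}=0$, and let $P_\omega$ be the law of $(X_{1-n},\dots,X_n)$. Let $P_*$ be the corresponding law in model $*$.

*Step 2: the full mixture.* Let the $\omega_i$ be independent copies of $\zeta$. Generate them as needed from an i.i.d. sequence $(\zeta_t)$: when $X_{t-1}$ lies in a slab not visited before, assign the value $\zeta_t$ to that slab.

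Until a slab is revisited, $X_t=\zeta_t\mathbf e+\varepsilon_t$. The $2n$ vectors $\zeta_t\mathbf e+\varepsilon_t$ have joint law $P_*$. The probability that two of them, or one of them and the origin, share a slab is $O(n^2\cdot n^{-3})$. Thus
$$\|\mathbb E_\omega P_\omega-P_*\|_{TV}=O(1/n).$$

*Step 3: thinning.* Let $P_0$ correspond to $\omega\equiv0$, and let $p_\omega=dP_\omega/dP_0$. When no slab is revisited,
$$\log p_\omega(X)=\sum_t\big(\zeta_t\,\mathbf e^\top\varepsilon_t+\zeta_t^2/2\big).$$
This sum has mean $n\rho$ and variance at most $3n\rho$. Put $M=e^{2n\rho}=e^{H_n/50}$. By Chebyshev's inequality, $\epsilon_n:=\mathbb E_\omega P_\omega(p_\omega>M)\to0$.

Draw $N=\lfloor e^{H_n}\rfloor-1$ independent copies $\omega^1,\dots,\omega^N$ of $\omega$. Split each density according to whether it exceeds $M$. The truncated part satisfies $\mathbb E_\omega\int p_\omega^2\mathbf 1\{p_\omega\le M\}\,dP_0\le M$. So the Cauchy–Schwarz inequality gives
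$$\mathbb E\int\Big|\frac1N\sum_{i=1}^Np_{\omega^i}-\mathbb E_\omega p_\omega\Big|\,dP_0\le\sqrt{M/N}+2\epsilon_n\to0 .$$
Fix a realization that meets this bound. The models $\omega^1,\dots,\omega^N$ and model $*$ form the dictionary. By Steps 1 and 2, the average of the $N$ stationary laws of $(X_0,\dots,X_n)$ is within $o(1)$ in total variation of the law under model $*$.

*Step 4: conclusion.* Suppose that an estimator $\check f_n$ satisfies (N) along every sequence of these models. Choosing the worst model for each $n$ and using Pólya's theorem, we see that the distribution functions converge uniformly, both in their argument and in the model.

Let $m_*$ and $m_0$ be the values of $\bar f(0)$ for the densities $g$ and $\varphi$. Under model $*$, the event $\{\check f_n(0)\le m_*\}$ has probability $\frac12+o(1)$. Under model $\omega^i$, its probability is
$$\Phi\Big(\frac{m_*-m_0}{\sigma_n\sqrt{\varphi(0)}}\Big)+o(1),$$
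uniformly in $i$, where $\Phi$ is the standard normal distribution function. Step 3 forces $m_*-m_0=o(\sigma_n)$.

By (12), $m_*-m_0\ge(0.08\varphi(0)-Ca)\rho$. Hence $\rho=o(\sigma_n)$, which is (b). For centring at $f$, use $m_*=g(0)$ and $m_0=\varphi(0)$. □

## 5. Examples

### 5.1. Parametric Case

Proposition 4 covers the following models.

1. *Vector autoregressions with unit roots.* Take a fixed initial value, constant volatility and no explosive root. Near $\theta_0$, the error $|\delta_t(\theta)|$ is at most a constant times $(1+|Y_t|)|\theta-\theta_0|$. Since $\mathbb E|Y_t|^2$ grows polynomially, (A4) holds.

2. *The scalar model simulated in [1].* Here $M(\theta;y)=(\theta_1+\theta_2e^{-0.03y^2})y$ and $\Sigma(\theta;y)=(\theta_3+\theta_4y^2)^{1/2}$, with $\theta_3,\theta_4>0$. Near $\theta_0$, we have $|\delta_t(\theta)|=O(|\theta-\theta_0|)$ uniformly in $Y_t$. So (A4) holds for every parameter value, explosive ones included.

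3. *First-order threshold autoregressions.* Take two slopes in $[-1,1]$, constant volatility, and an initial value with bounded density and finite variance. The slopes are handled as in the first example. The $Y_t$ have uniformly bounded densities, so moving the threshold by $h$ changes the regime with probability $O(h)$. Thus (A4) holds, even when the slopes are equal and the threshold is unidentified.

The dimension $q$ may also grow if (A5) holds. For $k=1$ and $a=n^{-1/5}$, (8) and Proposition 6 give (N) whenever $q=o(n^{3/5}/\log n)$.

### 5.2. Hölder Case

Let $Y_t\in\mathbb R^d$, so that $d=pk$ for a model of order $p$. Let $s>0$ be given.

**(A6)** There is a constant $c$ such that $\mathbb E\log(1+|Y_t|)\le c$ for all $t\le n$. For every $L\ge1$, on $[-L,L]^d$, the entries of $T$ and $V$ have Hölder norm of order $s$ at most $cL^c$, and $|V^{-1}|\le cL^c$.

Put $\mathcal C_n=[-\log n,\log n]^d$, $B_n=e^{\sqrt{\log n}}$ and $m=\lfloor n-n/\sqrt{\log\log n}\rfloor$. Consider the candidate pairs on $\mathcal C_n$ whose Hölder norms and inverse volatility are bounded by $B_n$. The dictionary is a smallest $n^{-s/(2s+d)}$-net of this class in the supremum norm, chosen within the class and equally weighted.

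Compute the estimator of Section 4 from the first $m$ observations with $Y_t\in\mathcal C_n$. If there are fewer than $m$, set it to zero.

**Proposition 8.** *Assume (A1), (A2) and (A6), and let $a=n^{-\nu}$ with*
$$\max\Big(0,\frac{d-2s}{d+2s}\Big)<\nu k<1 .$$
*Then this estimator satisfies (N) and (S), with $\sigma_n^2$ replaced by the asymptotically equivalent quantity $(ma^k)^{-1}\int K^2$.*

**Proof.** By (A6), the expected number of $t\le n$ with $Y_t\notin\mathcal C_n$ is $O(n/\log\log n)$. By Markov's inequality, there are at least $m$ visits to $\mathcal C_n$ with probability tending to one. We may therefore extend the model beyond time $n$ with $Y_t=0$ and fresh noise.

Let $\tau_i$ be the time of the $i$-th visit. Then $\tau_i-1$ is a bounded stopping time. So the pairs $(X_{\tau_i},Y_{\tau_i})$ follow (1) and satisfy (A1) for the filtration $(\mathcal F_{\tau_{i+1}-1})_i$.

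For large $n$, the restriction of $(T,V)$ to $\mathcal C_n$ belongs to the class above. Hence (A5) holds with $B=CB_n^2$, and $C_B=n^{o(1)}$. Some element of the net has error at most $CB_nn^{-s/(2s+d)}$ at all times. With Theorem A4, this gives $R_m\le n^{d/(2s+d)+o(1)}$.

The condition on $\nu$ implies (A3) and $d/(2s+d)<(1+\nu k)/2$. So the bound (11) is $O_P(n^{-\gamma'}\sigma_n)$ for some $\gamma'>0$. Proposition 2 completes the proof. □

**Remark 3.** Let $K$ be even. For every $s>0$, taking $\nu$ close to $1/k$ gives a valid shrinking band for $f$ itself. If $s\ge d/(k+2)$, every $\nu\in(1/(k+4),1/k)$ is allowed. For a model of order one, Lipschitz functions meet this smoothness requirement in every dimension $k$. For $k=1$ and $s=2$, properties (N) and (S) hold at $a=n^{-1/5}$ for $d\le5$, whereas [8] reaches the corresponding rate for $d\le2$.

## 6. Conclusions

With sequential and recalibrated residuals, the kernel estimator of the noise density has the normal limit of its infeasible version for every bounded dictionary with $R_n=o(\sqrt{n/a_n^k})$. The dynamics enter only through $R_n$ and the boundedness condition. Beyond this threshold, there are stationary first-order models of the same entropy over which no estimator has that limit uniformly.

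The necessity statement concerns the worst dictionary of a given size, and particular classes may allow more. For bands, our condition has an extra factor $\sqrt{\log n}$, which we have not shown to be necessary. Finally, (5) is expensive for large dictionaries. By Remark 2, it can be replaced by any cheaper sequential fit with the same error bounds.

## Appendix A

### Appendix A.1. Freedman's Inequality

**Theorem A1** ([22], Theorem 1.6). *If $d_t$ are martingale differences with $|d_t|\le b$, then for $y,w>0$,*
$$\mathbb P\Big(\Big|\sum_td_t\Big|\ge y,\ \sum_t\mathbb E_{t-1}d_t^2\le w\Big)\le2\exp\Big(-\frac{y^2}{2(w+by)}\Big).$$

### Appendix A.2. Gaussian Approximation of Maxima

The following are special cases of Proposition 2.1 of [23], Theorem 2 of [24] and Nazarov's inequality ([23], Lemma A.1).

**Theorem A2.** *Let $n\ge4$ and $N\ge3$. Let $G,G'$ be centred Gaussian vectors in $\mathbb R^N$ whose coordinates have variances in $[\frac12,2]$. For a random vector $S$, let $F_S$ be the distribution function of $\max_j|S_j|$. With an absolute constant $C$:*

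*(a) If $S=n^{-1/2}\sum_{t\le n}W_t$, where the $W_t$ are centred, i.i.d., have the covariance of $G'$ and have coordinates bounded by $b\ge1$, then $\sup|F_S-F_{G'}|\le C\big(b^2\log^7(Nn)/n\big)^{1/6}$.*

*(b) If the covariances of $G$ and $G'$ differ entrywise by at most $\Delta\le1$, then $\sup|F_G-F_{G'}|\le C\Delta^{1/3}\log^{2/3}(2N/\Delta)$.*

*(c) For all $z$ and all $h>0$, $F_G(z+h)-F_G(z)\le Ch\sqrt{\log N}$.*

### Appendix A.3. Entropy Bounds

**Theorem A3** ([25], Corollary 2.2.8). *Let $\mathbb G$ be a separable centred Gaussian process, with standard deviation semimetric $\varrho$ and packing numbers $N(\epsilon)$. Then*
$$\mathbb E\sup_{\varrho(x,y)\le h}|\mathbb G(x)-\mathbb G(y)|\le C\int_0^h\sqrt{\log N(\epsilon)}\,d\epsilon .$$

**Theorem A4** (Kolmogorov–Tikhomirov; [25], Theorem 2.7.1). *For $L\ge1$, the functions on $[-L,L]^d$ with Hölder norm of order $s$ at most $B$ have an $\epsilon$-net in the supremum norm whose log-cardinality is at most $C_{s,d}L^d(B/\epsilon)^{d/s}$.*
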